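# Triangular pulses and their change of shape before propagation failure in the discrete Hodgkin-Huxley model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated impulses of the discrete Hodgkin-Huxley model for a frog nerve are triangular: they have a leading wave front but no bistable trailing front. We ask whether this shape survives demyelination, and show that in the limit of slow recovery it does not. We assume that the potassium and leakage reversal potentials coincide, together with four conditions on the kinetics that we verify for the frog. For sufficiently slow recovery, we prove that pulses exist at every coupling for which the leading front propagates, including pulses that leave the excited branch at its fold. Near the coupling at which that front stops, the pulses have two bistable fronts and a shorter peak. At the standard coupling of the frog nerve they are triangular. Hence the nonlinear source alone does not determine the shape.

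## I. Introduction

An impulse in a myelinated nerve advances by exciting one node of Ranvier after another. The discrete Hodgkin-Huxley (HH) model describes this process by a chain of nodes, each with two fast and two slow variables. Damage to the myelin is represented by a smaller coupling $D$, and a small enough coupling pins the leading edge of the impulse [1–3].

Carpio [1] constructed the pulses of this model by matched asymptotics. For the motor nerve of a frog she found them to be *triangular*: the excited state lasts until it is destroyed at a fold. Typical discrete FitzHugh-Nagumo (FHN) pulses end earlier, in a second bistable front moving at the speed of the first [4,5]. Appendix E of [1] suggests that the alternative can be decided by comparing areas under the nonlinear source, and that the frog source is too asymmetric to allow a trailing front.

The source does not depend on $D$. Does a triangular pulse then remain triangular until it fails? We show that, in the limit of slow recovery, it does not. Waves leaving the fold cannot be pinned, so their speeds have a positive lower bound. The leading front slows down to zero. Once it is slower than all those waves, the peak must end in a bistable front before the fold is reached.

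For continuous media, the distinction between these two kinds of trailing edge (phase waves and triggered waves) and their selection by the speed are classical [6,7]. There the diffusion coefficient scales out and cannot change the shape. Pulses of continuous HH systems were constructed in [8,9], and a rigorous treatment of folds in the continuous FHN system is found in [10].

To answer the question on a lattice we need an existence theorem for both shapes. Discrete FHN pulses are known for special sources [11,12] and near the continuum limit [13]. The closest results are those of Hupkes and Sandstede [14] and Faye and Scheel [15]. They treat one fast and one slow variable, and require a nondegenerate bistable back. To our knowledge, no published theorem covers a back at a fold away from the continuum limit. Theorem 1 below covers both shapes, and the borderline between them, for the four-variable system.

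The proof combines a fixed point argument with comparison and an energy identity. Treating the speed as an unknown fixed by a normalization follows [16]. We also use the sliding method [17], perturbed fronts as in [18], and a small-gain argument of the kind used in [19].

Section II states the results. Section III studies the fast variables, and Section IV constructs the pulses. The change of shape is proved in Section V. Appendices A and B contain the estimates for the frog.

## II. The model and its pulses

### A. Dimensionless equations

We use the variables of [1] with $V_K=V_L=0$, as in the frog data, and write $w=(n,h)$:

$$
\begin{aligned}
\dot v_k&=D(v_{k+1}-2v_k+v_{k-1})+F(v_k,m_k;w_k),\\
\dot m_k&=G(v_k,m_k),\qquad \dot w_k=\epsilon\, g(v_k,w_k).
\end{aligned}\tag{1}
$$

Here

$$
\begin{aligned}
F&=a\,m^3(1-v)-b\,v,\qquad a=g_{Na}h,\quad b=g_Kn^4+g_L,\\
G&=\alpha(v)(1-m)-\beta(v)m,\qquad m_\infty=\alpha/(\alpha+\beta),\\
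g&=\big(\Lambda_n(v)[n_\infty(v)-n],\ \lambda\Lambda_h(v)[h_\infty(v)-h]\big).
\end{aligned}
$$

All constants and rates are positive. The coefficient functions are smooth on $[0,1]$, and $n_\infty,h_\infty$ take values in $(0,1)$. The nonlinear source is

$$
f(v;w)=F(v,m_\infty(v);w)=av\,[R(v)-\rho(w)],\qquad
R(v)=\frac{m_\infty(v)^3(1-v)}{v},\quad \rho=\frac ba .
$$

Put $w_\infty=(n_\infty,h_\infty)$, $\rho_\infty(v)=\rho(w_\infty(v))$ and $w^0=w_\infty(0)$. We assume:

**(H1)** $\alpha'>0$, $\beta'<0$, $n_\infty'>0$ and $h_\infty'<0$.

**(H2)** For some $0<v_0<v_F<1$, we have $R'>0$ on $(v_0,v_F)$ and $R'<0$ on $(0,v_0)\cup(v_F,1)$.

**(H3)** For some $\theta\in(0,v_0)$, we have $R(\theta)<\rho(w^0)$, and $R\rho_\infty$ is strictly decreasing on $(0,\theta]$.

The slow variables range over the rectangle with opposite corners $w^0$ and $w_\infty(1)$. There $F(\cdot\,;w)\le F(\cdot\,;w^0)$. The source has a simple zero $\nu_1(w)<\theta$ and is negative on $(\nu_1,v_0]$. If $\rho(w)<\rho_F:=R(v_F)$, it has two more simple zeros $\nu_2<v_F<\nu_3$. These merge at the *fold* $\rho=\rho_F$ and are absent beyond it. We set $E_i=(\nu_i,m_\infty(\nu_i))$.

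The rest state is $(v^*,m_\infty(v^*),w^*)$, where $v^*$ is the unique root of $R=\rho_\infty$ in $(0,\theta)$ and $w^*=w_\infty(v^*)$. Our last hypothesis describes the excited branch.

**(H4)** $\rho(w^*)<\rho_F$, and the solution of

$$
dW/dT=g(\nu_3(W),W),\qquad W(0)=w^*,\tag{2}
$$

reaches the fold at a finite time $T_F$, with $dn/dT>0>dh/dT$ on $[0,T_F]$.

### B. Main results

Traveling waves are written as functions of $z=ct-k$, so that $z$ increases with time at each node. A *pulse* is a nonconstant traveling wave of (1), with $c>0$ and $0\le v\le1$, that tends to the rest state as $z\to\pm\infty$.

For frozen $w$, the profile $U=(v,m)$ obeys the fast reduced system

$$
cv'=D\Delta v+F(v,m;w),\qquad cm'=G(v,m),\tag{3}
$$

where $\Delta v(z)=v(z+1)-2v(z)+v(z-1)$. A solution with $c>0$ is a *front* if it goes from $E_1$ at $-\infty$ to $E_3$ at $+\infty$, and a *back* if it goes from $E_3$ to $E_1$. Let $\mathcal D$ be the set of couplings for which there is a front at $w^*$.

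**Theorem 1 (existence and profile).** *Assume (H1)–(H4) and let $D\in\mathcal D$.*

*(a) All fronts at $w^*$ have the same speed $c_+(D)$. There is exactly one $T_B=T_B(D)\in(0,T_F]$ for which a back of speed $c_+$ exists at $W(T_B)$.*

*(b) For every sufficiently small $\epsilon>0$ there is a pulse, whose speed tends to $c_+$ as $\epsilon\to0$.*

*(c) Take any sequence of pulses with $\epsilon\to0$ and speeds bounded away from zero, translated so that $v$ first reaches $\theta$ at $z=0$. Then $c\to c_+$. Along a subsequence, the following limits hold locally uniformly:*

- *$(v,m)$ tends to a front at $w^*$;*
- *$(v,w)(cT/\epsilon)\to(\nu_3(W(T)),W(T))$ for $0<T<T_B$;*
- *$(v,m)(z_\epsilon+\cdot)$ tends to a back at $W(T_B)$, for some $z_\epsilon$ with $\epsilon z_\epsilon/c\to T_B$.*

*The pulses in (b) remain below $\theta$ after this back.*

The proof also shows that no sequence as in (c) exists when $D\notin\mathcal D$.

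Thus the peak lasts a time $(T_B+o(1))/\epsilon$. We call the pulses *triangular* if $T_B=T_F$, and *two-front pulses* if $T_B<T_F$. Let $c_F(D)$ be the infimum of the speeds of backs at $W(T_F)$, with $\inf\emptyset=\infty$.

**Theorem 2 (change of shape).** *Assume (H1)–(H4).*

*(a) For $D\in\mathcal D$, the pulses are triangular if and only if $c_+(D)\ge c_F(D)$.*

*(b) The set $\mathcal D$ is open and bounded away from zero. Let $D_c$ be the left endpoint of any of its components. Then $c_+(D)\to0$ as $D\downarrow D_c$, and there are $D_1>D_c$ and $0<T_M<T_0<T_F$ such that*

$$
T_M<T_B(D)<T_0\qquad\text{for } D_c<D<D_1 .
$$

**Theorem 3 (the frog nerve).** *The frog data of [1], as specified in Appendix A, satisfy (H1)–(H4). The standard coupling $D=0.093$ belongs to $\mathcal D$, and its pulses are triangular. Consequently, lowering $D$ alone turns them into two-front pulses before the leading front stops.*

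## III. The fast reduced system

### A. Comparison

A *subsolution* is a Lipschitz map $U:\mathbb R\to[0,1]^2$ satisfying (3) almost everywhere with $\le$ in place of $=$. *Supersolutions* are defined with $\ge$. Vector inequalities are componentwise, and $\ll$ means strict inequality in both components.

**Lemma 1.**

*(i) Let $U^-\le U^+$ be a subsolution and a supersolution with nonzero speeds $c^\mp$. Then $U^-(z+(c^--c^+)t)\le U^+(z)$ for all $z$ and all $t\ge0$.*

*(ii) If moreover $c^-=c^+>0$, then either $U^-\ll U^+$ everywhere or $v^-\equiv v^+$.*

*(iii) A subsolution with $c>0$ satisfies $m\le m_\infty(\sup v)$ and $F(\sup v,\sup m)\ge0$. Hence $f(\sup v)\ge0$. For supersolutions the reverse inequalities hold with infima.*

*Proof.* Since $F_m\ge0$ and $G_v>0$, the fast lattice system is cooperative. Its comparison principle, applied to $U^\pm(z-k+c^\pm t)$, gives (i).

In (ii), the difference $d=U^+-U^-\ge0$ satisfies

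$$
cd_v'\ge-Kd_v+Dd_v(\cdot+1),\qquad cd_m'\ge-Kd_m+\kappa d_v\tag{4}
$$

for some $K,\kappa>0$. A zero of $d_m$ at $z_0$ forces $d_v=0$ on $(-\infty,z_0]$. A zero of $d_v$ at $z_0$ forces $d_v=0$ on $(-\infty,z_0+1]$. Iteration gives $d_v\equiv0$.

For (iii), a bounded function on $\mathbb R$ with $cy'\le p-qy$, where $q>0$, satisfies $y\le p/q$. Apply this to $cm'\le G(\sup v,m)$ and to $cv'\le2D(\sup v-v)+F(v,\sup m)$. ∎

We will use the following consequences of (iii), for $c>0$, without further comment.

- Supersolutions lie above $E_1$. They lie above $E_3$ if $\inf v>\nu_2$.
- Subsolutions lie below $E_3$ if $\rho\le\rho_F$. They lie below $E_1$ if $v\le\theta$ or if $\rho>\rho_F$.
- The same bounds hold asymptotically at either end of the line, as one sees by taking limits of translates.

### B. An energy identity

The gradient structure of the discrete Nagumo equation has a counterpart with two fast variables.

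**Lemma 2.** *Every solution of (3) with $c>0$ and values in $[0,1]^2$ tends to equilibria as $z\to\pm\infty$. If it is not constant, then*

$$
\int_{v(-\infty)}^{v(+\infty)}f(s;w)\,ds>0.\tag{5}
$$

*In particular, a nonconstant solution starting at $E_1$ is a front. One starting at $E_3$ is a back, also at the fold.*

*Proof.* Let $\mu=m_\infty^{-1}$, which is defined on the range of $m$ by Lemma 1(iii). Set

$$
P(v,m)=\tfrac b2v^2+\tfrac a2m^3(1-v)^2-\tfrac{3a}2\int^m s^2(1-\mu(s))^2\,ds .
$$

Then $P_v=-F$ and $P_m=-\frac{3a}2m^2(v-\mu)(2-v-\mu)$. Since $G$ has the sign of $v-\mu(m)$, we have $P_mG\le0$. With $d(z)=v(z+1)-v(z)$, the bounded function

$$
Q(z)=\int_{z-1}^zd(s)v'(s)\,ds-\tfrac12d(z-1)^2
$$

satisfies $Q'=v'\Delta v$. Therefore

$$
(P-DQ)'=-c\,v'^2+P_mG/c\le-c\,v'^2.\tag{6}
$$

Thus $v'\in L^2$. As $v''$ is bounded, $v'\to0$ at both ends. Every limit of translates at infinity has constant $v$, and is an equilibrium by Lemma 1(iii). There are finitely many equilibria, so $U(\pm\infty)$ exist.

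Integrating (6) and using $\frac d{dv}P(v,m_\infty(v))=-f$ gives (5). The last assertions follow because $f<0$ on $(\nu_1,\nu_2)$ and $f>0$ on $(\nu_2,\nu_3)$. ∎

### C. Leading fronts

A *subfront* is a nondecreasing subsolution at $w^*$, with positive speed, that lies below $E_1$ near $-\infty$ and satisfies $v(+\infty)>\nu_2$ and $U(+\infty)\ll E_3$.

**Lemma 3.**

*(i) Suppose there is a subfront of speed $c_0$. Let $U$ be a supersolution at $w^*$ of speed $c>0$. If $v\ge v_F$ near $-\infty$, then $U\ge E_3$. The same holds if $v\ge v_F$ near $+\infty$ and $c<c_0$.*

*(ii) Suppose there is a front of speed $c$ at $w^*$, and let $0<c'<c$. Then there is a subfront of speed $c'$ for all couplings close to $D$.*

*(iii) There is $\bar c$, uniform for bounded $D$, with the following property. Every subsolution at $w^0$ with $v\le\theta$ near $-\infty$ and $\sup v\ge\theta$ has speed at most $\bar c$.*

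*Proof.* (i) We have $U\ge E_1$ everywhere, and $\liminf U\ge E_3$ at the end in question. In the second case, a translate of the subfront lies below $U$. In the first case, so does a translate of its reflection, which is a subsolution of speed $-c_0$. Letting $t\to\infty$ in Lemma 1(i) gives $\inf v>\nu_2$. Hence $U\ge E_3$.

(ii) Let $U$ be the front and put $N=(F,G)$. For small $\eta>0$ and $i=1,3$, the vector $e_i=(1,m_\infty'(\nu_i)+\eta)$ satisfies $N'(E_i)e_i\ll0$. Choose a smooth $e(z)\gg0$ with first component $1$, equal to $e_1$ for $z\le-1$ and to $e_3$ for $z\ge1$. There are $M\ge1$ and $\delta_0,\kappa>0$ such that

$$
N(U-\delta e)-N(U)\ge\kappa\delta\,(1,1)\qquad(|z|\ge M,\ 0\le\delta\le\delta_0).\tag{7}
$$

We first prove that $U'\gg0$. For $s>0$, let $\delta(s)$ be the least $\delta\ge0$ with $U(\cdot+s)\ge U-\delta e$. This function is continuous and tends to zero as $s\to\infty$. If $0<\delta(s)\le\delta_0$, the two profiles touch, and (7) confines the contact to $[-M,M]$. So $\delta(s)=0$ whenever $\delta(s)\le\delta_0$ and $U(\cdot+s)\ge U$ on $[-M,M]$.

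These conditions hold for large $s$, because $U\ll E_3$ by Lemma 1(ii). They also hold near any zero of $\delta$, since there $U(\cdot+s)\gg U$ by the same lemma. The zero set of $\delta$ is thus nonempty, open and closed in $(0,\infty)$, and $U'\ge0$. Since $U'$ satisfies (4), it is strictly positive.

For the profile $U-\delta e$, with speed $c'$ and coupling $D'$, the left side of (3) minus the right side is

$$
-(c-c')U'-c'\delta e'+N(U)-N(U-\delta e)+(D-D')(\Delta v,0).
$$

For small $\delta>0$ and $D'=D$ this is uniformly negative: the first term dominates on $[-M,M]$, and (7) applies outside. It remains negative for $D'$ close to $D$.

(iii) Let $\Psi$ be an increasing hyperbolic tangent profile with limits in $(\nu_1(w^0),\theta)$ and $(\nu_3(w^0),1)$. Put $\bar U=(\Psi,m_\infty(\Psi+\eta))$ with $\eta>0$ small. Then $G<0$ everywhere, and $D\Delta\Psi+F<0$ near both ends. Since $\Psi'>0$, $\bar U$ is a supersolution at $w^0$ for some large speed $\bar c$.

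The given subsolution lies below a translate of $\bar U$. If it were faster, Lemma 1(i) would give $v\le\Psi(-\infty)<\theta$. ∎

By (i), no front is slower than a subfront. Together with (ii), this shows that $c_+$ is unique.

### D. Trailing edges

**Lemma 4.** *Let $0\le T<T'\le T_F$. Let $U$ be a solution at $W(T)$ of speed $c$, and let $\hat U=(\hat v,\hat m)$ be a subsolution at $W(T')$ of speed $\hat c>0$.*

*(i) If $U$ is a front, $\hat c=c$ and $\hat v\le\theta$ near $-\infty$, then $\hat v<\theta$ everywhere.*

*(ii) If $U$ is a back and $\hat v$ has limits $\hat v(-\infty)>\theta>\hat v(+\infty)$, then $\hat c>c$.*

*Proof.* By (H4), $F(\cdot\,;W(T'))<F(\cdot\,;W(T))$ for $v>0$, and $E_i(W(T'))\ll E_i(W(T))$ for $i=1,3$. In both cases, $\hat U$ therefore lies below some translate of $U$. It is also separated from each translate by a positive gap near $\pm\infty$.

Suppose $\hat c=c$. If $\hat U\le U(\cdot+s)$, a contact would force equal voltages by Lemma 1(ii), contradicting the strict inequality for $F$. The set of such $s$ is therefore open and closed, so it is all of $\mathbb R$. It follows that $\hat U\le E_1(W(T))$. This proves (i) and excludes $\hat c=c$ in (ii).

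If $\hat c<c$ in (ii), Lemma 1(i) gives $\hat v(-\infty)\le v(z)$ for all $z$. This is false for large $z$. ∎

The next lemma says that backs near the fold cannot be pinned.

**Lemma 5.** *For $D$ in a compact subset of $(0,\infty)$, there are $c_*>0$ and $T_0<T_F$ such that every back at $W(T)$, with $T_0\le T\le T_F$, has speed at least $c_*$.*

*Proof.* Choose $v_a$ with $v_a<v_F<2v_a-\theta<1$, and let

$$
\Psi(z)=v_a-(v_a-\theta)\tanh\kappa z .
$$

At $W(T_F)$ the source is negative on $[\theta,2v_a-\theta]$, except for its zero at $v_F$. Take $\kappa$ small. Where $\Psi$ is close to $v_F$, it is strictly concave on $[z-1,z+1]$, so $\Delta\Psi<0$. Elsewhere $f(\Psi)$ is bounded away from zero and dominates $\Delta\Psi=O(\kappa^2)$. Hence $D\Delta\Psi+f(\Psi)$ is uniformly negative.

For small $\eta>0$, both right sides of (3) are then uniformly negative at $\bar U=(\Psi,m_\infty(\Psi+\eta))$. So $\bar U$ is a supersolution with a small speed $c_*>0$, at every $W(T)$ with $T$ close to $T_F$. For these $T$ we may also assume $\nu_3<2v_a-\theta$, and then every back lies below a translate of $\bar U$.

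For a back slower than $c_*$, Lemma 1(i) would give $\nu_3\le\Psi(+\infty)=\theta$, which is false. ∎

## IV. Construction of pulses

In this section we assume only that there is a subfront, of speed $c_0$. By Lemma 3(ii), this holds for $D\in\mathcal D$. The construction will produce a front as well as pulses.

### A. A truncated problem

Put $L=\epsilon^{-1/2}$. Let $\chi$ be continuous and nondecreasing, with $\chi=\theta$ on $[0,\theta]$ and $\chi=1$ on $[v_0,1]$. We let the gates respond to a modified voltage

$$
\tilde v(z)=\begin{cases}
\min\{v(z),\theta\},& z\le0,\\
\max\{v(z),v_F\},& L\le z\le2L,\\
\min\{v(z),\chi(\min_{[2L,z-L]}v)\},& z\ge3L,\\
v(z),&\text{otherwise.}
\end{cases}
$$

The first truncation prevents early firing, and the second forces an excitation. The third prevents a new excitation after the first has ended, without prescribing where it ends. The truncated problem is

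$$
cv'=D\Delta v+F(v,m;w),\qquad cm'=G(\tilde v,m),\qquad cw'=\epsilon g(\tilde v,w).\tag{8}
$$

Fix $0<c_1<c_0$ and $c_2>\max\{\bar c,c_0\}$. Let $\mathcal K$ consist of the functions $v:\mathbb R\to[0,1]$ with Lipschitz constant at most $(2D+g_{Na}+g_K+g_L)/c_1$. It is convex, and compact under locally uniform convergence.

Given $(v,c)\in\mathcal K\times[c_1,c_2]$, the gating equations in (8) are linear and have unique bounded solutions. Each gate is a weighted average of its stationary function over the past values of $\tilde v$. Let $\hat v\in\mathcal K$ be the bounded solution of

$$
c\hat v'=D[v(z+1)+v(z-1)-2\hat v]+F(\hat v,m;w).
$$

Let $\hat c$ be the point of $[c_1,c_2]$ nearest to $c+\Phi-\theta$, where $\Phi=\max_{[-L,0]}v$.

The map $(v,c)\mapsto(\hat v,\hat c)$ is continuous, since the kernels in the variation of constants formulas decay exponentially. By the Schauder-Tychonoff theorem it has a fixed point. This is a solution of (8) satisfying one of

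$$
\text{(I) }\ \Phi=\theta,\qquad
\text{(II) }\ c=c_1,\ \Phi<\theta,\qquad
\text{(III) }\ c=c_2,\ \Phi>\theta .
$$

### B. The five regions of the pulse

Take fixed points with $\epsilon_j\to0$ and $c_j\to c$. We pass to subsequences freely. It suffices to show that $\tilde v_j=v_j$ for large $j$ and that the profiles have the stated limits.

Given points $y_j$, the translates $(v_j,m_j)(y_j+\cdot)$ converge locally uniformly along a subsequence, and $w_j(y_j+\cdot)$ tends to a constant. We call the result a *local limit at $y_j$*. If $\tilde v_j=v_j$ on every bounded neighborhood of $y_j$ for large $j$, it solves (3). It is a subsolution if $\tilde v_j\le v_j$ there, and a supersolution if $\tilde v_j\ge v_j$ there.

**1. Ahead of the pulse.** We claim that the profiles tend to rest as $z\to-\infty$, uniformly in $j$. Let $\overline v$ and $\underline v$ be the limits, as $M\to\infty$, of the supremum and infimum of $v_j(z)$ over all $j$ and all $z\le-M$.

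Choose points tending to $-\infty$ at which the voltages approach $\overline v$. The $v_j'$ are uniformly Lipschitz, so at these points $v_j'\to0$ and $\limsup\Delta v_j\le0$. Because the gates are averages over the past, we obtain

$$
F\big(\overline v,\ m_\infty(\min\{\overline v,\theta\});\ w_\infty(\min\{\underline v,\theta\})\big)\ge0 .
$$

As $f(\theta;w^0)<0$, this forces $\overline v<\theta$, and then $R(\overline v)\ge\rho_\infty(\underline v)$. The same argument at $\underline v$ gives $\underline v>0$ and $R(\underline v)\le\rho_\infty(\overline v)$. Hence

$$
R(\overline v)\rho_\infty(\overline v)\ge R(\underline v)\rho_\infty(\underline v).
$$

By (H3), $\overline v=\underline v=v^*$, which proves the claim. Since $w_j'=O(\epsilon_j)$, we also have $w_j\to w^*$ uniformly on $(-\infty,3L]$.

For fixed $\epsilon$, the same reasoning gives two further facts about bounded waves of (1) with $v\ge0$. If $v\le\theta$ for large $z$, the wave tends to rest at $+\infty$. If $v\le\theta$ everywhere, it is constant.

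**2. Leading edge.** The local limit at $0$ is a subsolution starting at $E_1$. If $\Phi_j\ge\theta$, this maximum is attained at bounded distance from $0$ by step 1, so $c\le\bar c$ by Lemma 3(iii). This excludes (III). Thus $v_j\le\theta$ on $(-\infty,0]$ for large $j$. The first truncation is inactive, and $\tilde v_j\ge v_j$ on $(-\infty,3L)$.

The local limit at $3L/2$ has $m\ge m_\infty(v_F)$. Since $f(v_F;w^*)>0$, Lemma 1(iii) gives $\inf v>v_F$. Let $(p_j,q_j)$ be the maximal interval around $3L/2$ on which $v_j>v_F$. Then $p_j>0$, and both endpoints recede from $3L/2$.

If $q_j\le5L/2$, the local limit at $q_j$ is a supersolution at $w^*$ with $v\ge v_F$ on $(-\infty,0]$ and $v(0)=v_F$. This contradicts Lemma 3(i). So $q_j>5L/2$.

The local limit at $p_j$ has $v\ge v_F$ on $[0,\infty)$ and $v(0)=v_F$. Lemma 3(i) gives $c\ge c_0$, which excludes (II).

Hence (I) holds, and the local limit at $0$ is a nonconstant solution starting at $E_1$. By Lemma 2 it is a front. Therefore $D\in\mathcal D$ and $c=c_+$. Since this front has $v'>0$ and the voltages converge in $C^1_{\rm loc}$, $v_j$ first reaches $\theta$ at $0$ for large $j$.

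Fix $M$ such that the front exceeds $v_F$ on $[M,\infty)$. If $p_j\ge M$ for infinitely many $j$, the first point after $M$ at which $v_j=v_F$ tends to infinity. The local limit there again contradicts Lemma 3(i). So $v_j>v_F$ on $[M,5L/2]$, and the second truncation is inactive.

Choose $M_j\to\infty$, with $M_j\le L$, so slowly that convergence to the front is uniform on $(-\infty,M_j]$. All local limits at points of $[M_j,9L/4]$ are solutions with $v\ge v_F$, so they equal $E_3$.

**3. Top of the pulse.** Extend $\nu_3$ continuously beyond the fold by the value $v_F$. For rational $r\in(0,v_F-v_0)$, let $z_j(r)\le\infty$ be the first point after $M_j$ at which $|v_j-\nu_3(w_j)|=r$. For large $j$ we have $z_j(r)\ge9L/4$, and $v_j>v_0$ on $[2L,z_j(r)]$. Thus no truncation acts before $z_j(r)+L$.

We may assume that $w_j(c_jT/\epsilon_j)\to\hat w(T)$ locally uniformly, and that the following limits exist in $[0,\infty]$:

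$$
S(r)=\lim_j\epsilon_jz_j(r)/c_j,\qquad T^*=\lim_{r\downarrow0}S(r).
$$

For slow times in compact subsets of $(0,T^*)$, $v_j-\nu_3(w_j)\to0$ uniformly. Hence $\hat w$ solves (2) there, and $\hat w=W$ on $[0,\min\{T^*,T_F\}]$.

Suppose that $T^*\ge T_F$ and that $S(r)>T_F$ for a small $r$. On a short interval of slow time after $T_F$, $v_j$ is within $2r$ of $v_F$ and $w_j$ is close to $W(T_F)$. By (H4), $n_j$ increases and $h_j$ decreases there at rates bounded away from zero. So $\rho(\hat w(T))>\rho_F$ at some $T<S(r)$. The local limit at this time is a solution beyond the fold with $v\ge v_F-r$, although it must equal $E_1$.

We conclude that $T^*\le T_F$, and that $S(r)=T_F$ for small $r$ if $T^*=T_F$.

**4. Trailing edge.** For small $r$, the local limit at $z_j(r)$ solves (3) at $\hat w(S(r))$. It satisfies $|v-\nu_3|\le r$ on $(-\infty,0]$, with equality at $0$.

The only zero of $f$ within distance $r$ of $\nu_3$ is $\nu_3$ itself. If $T^*<T_F$, this holds because $\nu_3-\nu_2$ stays bounded below as $r\to0$. If $T^*=T_F$, it holds because $\nu_2=\nu_3$. By Lemma 2, the local limit is a back.

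A back descends below $v_0$ at a finite point. Hence $z_j(r')-z_j(r)$ is bounded for each $r'>r$, and $S(r)=T^*$ for all $r$. We have found a back of speed $c_+$ at $W(T^*)$.

By Lemma 4(ii), at most one time has this property, so $T^*=T_B$ is independent of the sequence. By (5), a front and a back cannot both exist at $w^*$, so $T_B>0$.

**5. Pulse tail.** Fix a small $r$ and write $z_j=z_j(r)$. Choose $M$ such that the back is below $\theta$ on $[M,\infty)$. Suppose that $v_j$ returns to $\theta$ at a first point $y_j>z_j+M$. Then $y_j-z_j\to\infty$. The local limit at $y_j$ is a subsolution with $v\le\theta$ on $(-\infty,0]$ and $v(0)=\theta$. There are two cases.

- If $y_j-z_j\le2L$, it is a subsolution at $W(T_B)$ of speed $c_+$. Comparison with the front at $W(0)$ contradicts Lemma 4(i).
- If $y_j-z_j>2L$, we use that $\tilde v_j\le\theta$ on $[z_j+M+L,\infty)$. The local limit then has $m\le m_\infty(\theta)$. Lemma 1(iii) and $f(\theta;w^0)<0$ give $\sup v<\theta$, a contradiction.

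So $v_j<\theta$ on $[z_j+M,\infty)$. As $\chi\ge\theta$, the third truncation is inactive too. The fixed point is a traveling wave of (1), and by step 1 it tends to rest at both ends. This proves Theorem 1(a) and (b).

Now take an arbitrary sequence as in (c). Each pulse reaches $\theta$ by step 1. Its fast components form a subsolution at $w^0$, so its speed is at most $\bar c$. By step 1 and Lemma 2, the local limit at $0$ is a front. This part of the argument needs no subfront, so it also excludes such sequences for $D\notin\mathcal D$. Steps 3 and 4 then apply with no truncations to remove, which proves (c). ∎

## V. Change of shape before propagation failure

### A. Selection of the trailing edge

If $T_B=T_F$, there is a back of speed $c_+$ at the fold, so $c_+\ge c_F$.

If $T_B<T_F$, Lemma 4(ii) shows that every back at the fold is strictly faster than $c_+$. It remains to check that $c_F$ is attained when it is finite. It is positive by Lemma 5. Take backs at the fold with speeds tending to $c_F$, translated so that they first reach $v_0$ at $z=0$. A limit is a solution with $v\ge v_0$ on $(-\infty,0]$ and $v(0)=v_0$, hence a back by Lemma 2. So $c_F>c_+$, and Theorem 2(a) follows.

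### B. Damage in the myelin sheath

Section IV shows that a subfront implies a front. By Lemma 3(ii), $\mathcal D$ is therefore open.

If $D(1-\theta)+f(\theta;w^*)\le0$, consider the sequence equal to $(1,1)$ for $k\le0$ and to $(\theta,m_\infty(\theta))$ for $k>0$. It is a stationary supersolution of the fast lattice system and blocks every front, as in [2]. Thus $\mathcal D$ is bounded away from zero.

Let $D_c$ be the left endpoint of a component. Then $D_c>0$ and $D_c\notin\mathcal D$. By Lemma 3(iii), $c_+$ is bounded near $D_c$. Suppose that $c_+(D_j)\to c>0$ for some $D_j\downarrow D_c$, and normalize the increasing fronts by $v(0)=\theta$. A limit is a nonconstant solution starting at $E_1$. By Lemma 2 it is a front for $D_c$, a contradiction. Hence $c_+(D)\to0$.

Apply Lemma 5 on a compact neighborhood of $D_c$. For $D$ slightly above $D_c$ we have $c_+(D)<c_*$, and therefore $T_B(D)<T_0<T_F$.

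For the lower bound, consider

$$
\int_{\nu_1}^{\nu_3}v\,[R(v)-\rho(W(T))]\,dv .
$$

This is strictly decreasing in $T$, because its derivative with respect to $\rho$ is $-\int_{\nu_1}^{\nu_3}v\,dv$. By (5), it is positive at $T=0$ and negative at $T_B$. Its zero $T_M$ does not depend on $D$, and $0<T_M<T_B$. This proves Theorem 2(b). ∎

### C. The frog nerve

Appendix A verifies (H1)–(H4). For $D=0.093$, Appendix B gives two explicit profiles of speed $1/20$.

The first is a subfront. Hence $0.093\in\mathcal D$ and $c_+\ge1/20$, consistent with the value $0.069$ reported in [1].

The second is a subsolution at $W(T_F)$ whose voltage decreases from $v_F$ to $0$. By Lemma 4(ii), every back at $W(T)$ with $T<T_F$ is slower than $1/20$. Thus $T_B=T_F$. Applying Theorem 2(b) to the component of $\mathcal D$ containing $0.093$ proves Theorem 3. ∎

## VI. Conclusion

Under (H1)–(H4), the discrete HH model has pulses for sufficiently slow recovery whenever its leading front propagates. Their shape is decided by comparing the speeds $c_+$ and $c_F$. In the triangular regime, the duration of the peak is independent of the coupling to leading order. Near failure, a bistable trailing front shortens the peak, but its duration stays above $T_M/\epsilon$.

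The frog nerve shows both regimes with the same source, so no rule based only on areas under $f$ can distinguish them.

The coupling also remains present in the trailing edge of a triangular pulse. A back cannot have $\Delta v\equiv0$, since it would then be periodic. The uncoupled equations used for that edge in [1] are therefore an approximation, and the exact limit is (3).

These results concern $\epsilon\to0$ at fixed $D$. They give no explicit range of $\epsilon$, so they do not decide whether the change is visible at the value $\epsilon=0.015$ simulated in [1]. We have not proved that the pulses are stable or unique, or that the shape changes only once as $D$ decreases.

## Appendix A: The hypotheses for the frog nerve

Let $V=122v$ be the voltage in mV, and put $\phi(x)=x/(1-e^{-x})$. The HH rates are

$$
\begin{aligned}
\alpha_m&=\phi\big(\tfrac{V-25}{10}\big),&\alpha_n&=0.1\,\phi\big(\tfrac{V-10}{10}\big),&\alpha_h&=0.07e^{-V/20},\\
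\beta_m&=4e^{-V/18},&\beta_n&=0.125e^{-V/80},&\beta_h&=(1+e^{3-V/10})^{-1}.
\end{aligned}
$$

The data of [1] are

$$
\begin{gathered}
(\alpha,\beta)=0.03(\alpha_m,\beta_m),\quad \Lambda_n=0.79(\alpha_n+\beta_n),\quad \Lambda_h=\alpha_h+\beta_h,\\
g_{Na}=1.49,\quad g_K=0.27,\quad g_L=0.065,\quad\lambda=14/15,
\end{gathered}
$$

with $x_\infty=\alpha_x/(\alpha_x+\beta_x)$ for each gate. The formula for $N_\infty$ printed in [1] contains $\exp(3-0.1V)$. We read this as the standard $\exp(1-0.1V)$, which appears in the rate $\overline\Lambda_N$ there.

Hypothesis (H1) is immediate. We use the elementary bounds $0<\phi''\le1/6$, and $0<\psi<1$, $-1/12\le\psi'<0$ for $\psi=\phi'/\phi$. Below, primes on functions of $V$ denote $d/dV$.

**Hypothesis (H2).** Put $\ell=\frac1{18}+\frac1{10}\psi(\frac{V-25}{10})$, which is below $0.125$ for $V\ge0$. With $Y=(1-m_\infty)\,\ell\,V(122-V)$,

$$
(\log R)'=\frac{3Y-122}{V(122-V)},\qquad
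(\log Y)'=-m_\infty\ell+\frac{\ell'}\ell+\frac1V-\frac1{122-V}.
$$

- On $(0,15]$, $(\log Y)'>-0.032-0.008+0.066-0.010>0$.
- On $[15,30]$, $Y>0.372\cdot0.1\cdot1605>122/3$.
- On $[30,122)$, $(\log Y)'<-0.627/18+1/30<0$.

Since $Y$ vanishes at both ends, (H2) follows. Evaluation gives $Y(44.3)\approx40.86$, $Y(44.4)\approx40.55$ and $R(44.3)\approx1.14965$. With $V_F=122v_F$ and $m_F=m_\infty(v_F)$, we obtain

$$
44.3<V_F<44.4,\qquad0.8686<m_F<0.8697,\qquad1.149<\rho_F<1.15.\tag{A1}
$$

**Hypothesis (H3).** Take $122\theta=0.5$. Then $R(\theta)<0.044$ and $\rho(w^0)>0.076$. For $V\le0.5$,

$$
(\log R)'\le0.375-2,\qquad(\log\rho_\infty)'\le4\big(\tfrac1{10}+\tfrac1{80}\big)+\tfrac1{20}+\tfrac1{10}=0.6 .
$$

This proves (H3). Evaluating the gates at $V=0$ and $V=0.5$ gives

$$
0.317<n^*<0.326,\quad0.578<h^*<0.597,\quad a(w^*)>0.86,\quad b(w^*)<0.069.\tag{A2}
$$

**Hypothesis (H4).** By (A2), $\rho(w^*)<\rho_F$. Along (2), up to the fold,

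$$
44.3<V\le122/(1+\rho)<114,\qquad h>0.0379 .
$$

So $\sigma=-\log h$ satisfies

$$
\lambda(\beta_h-26\alpha_h)\le d\sigma/dT\le\lambda .
$$

Monotonicity of the rates gives the following bounds.

| Range of $V$ | $\alpha_n\le$ | $\beta_n\ge$ | $\beta_h-26\alpha_h\ge$ |
|---|---|---|---|
| $[44.3,60]$ | 0.504 | 0.0590 | 0.608 |
| $[60,86]$ | 0.761 | 0.0426 | 0.861 |
| $[86,114]$ | 1.041 | 0 | 0.970 |

Thus $h$ decreases, and the fold is reached in finite time. Since $n_\infty>0.83$ for $V\ge44.3$, $n$ increases as long as $n\le0.826$. We show that it cannot reach this value.

The table gives $dn/d\sigma\le0.91(1-n)$. If $n$ reaches $0.73$, then

$$
h\le0.597\,(0.27/0.674)^{1/0.91}<0.219 .
$$

From then on $\rho>0.43$, $V<86$ and $n/(1-n)>2.7$, so the table gives $dn/d\sigma\le0.64(1-n)$. At $n=0.826$ we would have

$$
h<0.219\,(0.174/0.27)^{1/0.64}<0.111,\qquad\rho>1.15>\rho_F .
$$

Hence the fold comes first, and (H4) holds.

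**The conductance at the fold.** We also need a lower bound on $n(T_F)$. We have $dn/d\sigma\ge0.846[\alpha_n(1-n)-\beta_nn]$.

While $\rho\le0.35$, we have $V\ge90$ and $dn/d\sigma\ge0.71(0.951-n)$. Integration shows that $h>0.221$ and $\rho<0.33$ until $n=0.63$, so this estimate applies throughout that stage.

While $\rho\le0.81$, we have $V\ge65$ and $dn/d\sigma\ge0.51(0.908-n)$. In the same way, $h>0.113$ and $\rho<0.80$ until $n=0.71$.

So $0.71<n(T_F)<0.826$, and

$$
0.133<b(W(T_F))<0.191.\tag{A3}
$$

## Appendix B: Two comparison profiles

We use $V$ and the time $t=20z$. For $D=0.093$ and $c=1/20$, the subsolution inequalities are $\dot m\le G$ and $\dot V\le A$, where

$$
A=0.093\,[V(t+20)-2V(t)+V(t-20)]+am^3(122-V)-bV .
$$

Both profiles are linear between the times listed below, which are spaced by $5$.

Parametrize one such interval by $s\in[0,1]$, and let $y(s)$ be either $A-\dot V$ or $G-\dot m$. If $y''\le K$ with $K\ge0$, then $y\ge(1-s)y(0)+sy(1)-Ks(1-s)/2$. Hence $y\ge0$ provided that

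$$
y(0)\ge0,\qquad y(1)\ge0,\qquad\big(\sqrt{y(0)}+\sqrt{y(1)}\big)^2\ge K/2.\tag{B1}
$$

Let $\delta V,\delta m$ be the absolute increments on the interval, and let the subscripts $-$ and $+$ denote minima and maxima. Since $V$ and $m$ move in the same direction, differentiation gives the admissible constants

$$
\begin{aligned}
K_A&=6a\,m_+\,\delta m\,\max\{0,\ \delta m(122-V_-)-m_-\delta V\},\\
K_G&=0.03\,\big[(1-m_-)\,\delta V^2/600+\beta_m(V_-)\,\delta V\,\delta m/9\big].
\end{aligned}
$$

In the tables, $A$ and $G$ are rounded down. The constants $K_A,K_G$ are rounded up and refer to the interval starting at the given row. Subtracting the slopes from the listed values verifies (B1) on every interval.

### 1. The subfront

By (A2), it suffices to use $a=0.86$ and $b=0.069$. The profile is constant for $t\le0$ and for $t\ge50$.

| $t$ | $V$ | $m$ | $A$ | $10^3G$ | $K_A$ | $10^3K_G$ |
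|---|---|---|---|---|---|---|
| 0 | 0 | 0.050 | 2.52 | 0.37 | 0 | 2.4 |
| 5 | 7 | 0.050 | 1.57 | 6.09 | 0.04 | 3.4 |
| 10 | 13 | 0.080 | 1.28 | 9.61 | 0.13 | 3.5 |
| 15 | 19 | 0.125 | 1.65 | 13.93 | 0.37 | 5.3 |
| 20 | 27 | 0.190 | 1.95 | 21.72 | 1.39 | 6.2 |
| 25 | 36 | 0.297 | 2.61 | 29.94 | 3.02 | 9.5 |
| 30 | 49 | 0.445 | 3.91 | 40.43 | 3.73 | 13.3 |
| 35 | 68 | 0.640 | 6.27 | 45.32 | 0 | 9.1 |
| 40 | 89 | 0.813 | 4.73 | 35.26 | 0 | 1.1 |
| 45 | 99 | 0.910 | 2.68 | 19.54 | 0 | 0.2 |
| 50 | 104 | 0.955 | 1.19 | 10.31 | | |

On the two constant pieces, $A\ge0$ and $G>0$. The left state lies below $E_1$. At $V=104$ we have $R>0.17>\rho(w^*)$ and $m_\infty>0.955$. So the right state has voltage above $\nu_2$ and lies strictly below $E_3$. The profile is a subfront.

### 2. The subsolution at the fold

Here $a=b/\rho_F$. By (A1) and (A3), on $t\ge0$ it suffices to use $a=b/1.15$ with $0.133\le b\le0.191$. As $A$ is affine in $b$, we list the smaller of its two extreme values. The profile is constant for $t\ge60$. For $t\le0$ we set

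$$
(V,m)=(V_F,m_F)-e^{t/20}(x,q),\qquad x=V_F-40,\quad q=m_F-0.838 .
$$

In the first four rows we use $V(t)\ge44.3-4.3e^{t/20}$ for $t\le0$. This delayed term is concave, so the formula for $K_A$ remains valid.

| $t$ | $V$ | $m$ | $A$ | $10^3G$ | $K_A$ | $10^3K_G$ |
|---|---|---|---|---|---|---|
| 0 | 40.0 | 0.838 | −0.11 | −1.52 | 0 | 0.1 |
| 5 | 38.9 | 0.828 | −0.18 | −1.90 | 0 | 0.1 |
| 10 | 37.5 | 0.815 | −0.26 | −2.46 | 0.01 | 0.1 |
| 15 | 35.7 | 0.798 | −0.35 | −3.31 | 0.01 | 0.2 |
| 20 | 33.4 | 0.775 | −0.45 | −4.57 | 0.03 | 0.4 |
| 25 | 30.6 | 0.743 | −0.51 | −6.22 | 0.06 | 0.6 |
| 30 | 27.3 | 0.700 | −0.63 | −8.36 | 0.13 | 1.2 |
| 35 | 23.3 | 0.643 | −0.74 | −11.33 | 0.26 | 2.3 |
| 40 | 18.5 | 0.567 | −0.74 | −15.13 | 0.46 | 3.3 |
| 45 | 14.0 | 0.470 | −0.58 | −17.19 | 0.55 | 5.3 |
| 50 | 9.0 | 0.360 | 0.02 | −18.44 | 0.56 | 7.4 |
| 55 | 4.0 | 0.240 | 0.92 | −16.39 | 1.05 | 11.0 |
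| 60 | 0 | 0.050 | 1.72 | 0.37 | | |

For $t\ge60$, again $A\ge0$ and $G>0$.

It remains to treat $t\le0$. Put $s=e^{t/20}$ and $B=m^3(122-V)/\rho_F-V$. Both $B$ and $G$ vanish at $s=0$. Both are concave on $0\le s\le1$, because on this segment

$$
q(122-V)<mx,\qquad\frac{1-m}{600}<\frac{\beta_mm}{324},\qquad\alpha_m'\ge0.05>\frac{\beta_m}{18}.
$$

Their values at $s=1$ therefore give $B\ge1.96\,s$ and $G\ge-0.00152\,s$. By (A1), $\dot m=-qs/20\le-0.00153\,s$, so $\dot m\le G$.

Comparing slopes on the first four intervals shows that $V_F-V(t)\le4.4e^{t/20}$ for all $t\le20$. Since $x>4.3$, for $t\le0$ we obtain

$$
A-\dot V\ge s\Big[0.133\cdot1.96+\frac x{20}-0.093\big(4.4e-(2-e^{-1})x\big)\Big]>0.01\,s .
$$

Hence the profile is a subsolution at $W(T_F)$ on the whole line.
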